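# A tight accuracy barrier for deterministic multiplier updates in nonconvex proximal gradient Lagrangian methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods based on the proximal-perturbed Lagrangian function take plain proximal gradient steps on the Lagrangian and rely on the multiplier update to enforce the constraints. We determine, up to absolute constants, the worst-case accuracy that such updates can achieve. The problem is to minimize the sum of an $L$-smooth function and a closed convex function subject to $Ax=b$, where $\|A\|\le a$. The starting point is feasible with initial gap $\Delta$, and the primal step sizes lie in $[1/\eta,1/L]$. Let $M$ bound the multipliers of nearly stationary points and let $H$ be a dual error bound constant; either may be infinite. There is an absolute constant $c>0$ such that the following holds when $\eta\le c\,aLH$. For every $K$ and every deterministic multiplier rule that is given either the objective or the matrix in advance, there is an instance, of dimension $O(K\eta/L)$, on which none of the first $K$ iterates is both nearly stationary and feasible to within
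$$c\min\{a\sqrt{L\Delta}/\eta,\ a^2LM/\eta^2\}.$$
Conversely, proximal ascent on the proximal-perturbed Lagrangian attains this accuracy up to a constant factor when $\eta\ge4L$, and drives both residuals to zero when $\eta\ge2^{10}L\max\{1,aH\}$.

**Key words:** Nonconvex and nonsmooth optimization, Multiplier update, Proximal-perturbed Lagrangian function, Lower bound, Dual error bound

**Mathematics Subject Classification (2020):** 65K05; 90C26; 90C60

## 1 Introduction

This paper concerns the problem
$$\min\ \varphi(x):=f(x)+h(x)\quad\text{s.t. } Ax=b. \tag{1}$$
Here $f:\mathbb R^n\to\mathbb R$ has an $L$-Lipschitz gradient, $h$ is proper, closed and convex, and $A\in\mathbb R^{m\times n}$ satisfies $\|A\|\le a$. We assume throughout that $b\in A(\operatorname{dom}h)$ and $\inf\varphi>-\infty$. Closed convex set constraints are included in $h$. In particular, (1) covers the problem studied by Li, Liu, Shao, Wu and Xu [1],
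$$\min\ \theta_1(p)+\theta_2(q)\quad\text{s.t. } A_1p+q=b,\quad p\in\mathcal P, \tag{2}$$
where $\theta_1$ is finite and convex, $\theta_2$ is smooth, and $\mathcal P$ is nonempty, closed and convex.

Many methods for (1) share the primal step
$$x_{k+1}=\arg\min_x\Big\{h(x)+\langle\nabla f(x_k)+A^\top\pi_k,x\rangle+\frac{\eta_k}2\|x-x_k\|^2\Big\} \tag{3}$$
and differ only in how they choose the multiplier $\pi_k$ and the weight $\eta_k$. For example, augmented Lagrangian (AL) methods with one or many proximal gradient steps per outer iteration use $\pi_k=\lambda+\rho(Ax_k-b)$. Perturbed dual ascent [2] and feedback control of the multiplier [3] give other choices.

Kim [4, 5] introduced the proximal-perturbed Lagrangian function (PPLF) in order to obtain, by a new choice of $\pi_k$ alone, convergence with a fixed primal step and bounded multipliers, without surjectivity or Slater's condition. The method of [1] applies this idea to (2), and its primal steps have the form (3) after a rescaling of $p$. However, its convergence theorem does not hold as stated (Example 2.1). This leads to the question behind these papers: *can any multiplier update succeed with a given primal step size, and if not, how accurate can the best one be?*

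Existing results do not settle this question. Kong, Melo and Monteiro obtain the complexities $O(\varepsilon^{-3})$ in general [6] and $\tilde O(\varepsilon^{-5/2})$ under Slater's condition [7], using accelerated inner loops. Zhang and Luo [8] obtain $O(\varepsilon^{-2})$ for polyhedral sets by adding a slowly moving proximal center to (3). The single-loop $O(\varepsilon^{-5/2})$ methods in [9, 10] also use such a center. On the negative side, Li et al. [9] prove lower bounds for a parametrized family of linearized AL methods. Lin et al. [11] show that the fixed-parameter alternating direction method of multipliers converges under subtransversality and can fail under its Hölder version. Both results concern specific updates. The oracle lower bounds in [10, 12, 13] cover broad classes of methods, but they only exclude success within a polynomial number of steps.

We answer the question in terms of
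$$\delta(\eta):=\min\Big\{\frac{a\sqrt{L\Delta}}{\eta},\ \frac{a^2LM}{\eta^2}\Big\}. \tag{4}$$
Here $\Delta$ is the gap at a feasible starting point, $M$ is a multiplier bound, and $H$ is an error bound constant (Definition 2.1). The values $M=\infty$ and $H=\infty$ impose no condition.

- **The barrier (Theorem 3.1).** Suppose that $\eta_k\in[L,\eta]$ and $\eta\le c\,aLH$. No deterministic multiplier rule can guarantee a nearly stationary iterate with $\|Ax_k-b\|\le c\,\delta(\eta)$ within any number of iterations that is independent of the dimension. The rule may be nonlinear and adaptive, with unlimited memory and unbounded multipliers, and it may know either the whole objective or the whole matrix.
- **The barrier is tight (Theorem 4.1).** For $\eta\ge4L$, a PPLF rule that uses only the constraint residuals has bounded multipliers, vanishing stationarity residuals, and $\limsup\|Ax_k-b\|\le64\,\delta(\eta)$.
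- **The threshold is tight (Theorem 4.2).** For $\eta\ge2^{10}L\max\{1,aH\}$, the same rule with a moving second multiplier drives both residuals to zero. This gives a convergent version of the method of [1] (Corollary 4.1).

The first result is the main one. In the other two, the point is the dependence on $\eta$; the resulting powers of $\varepsilon$ were already reached by different methods in [6–10].

## 2 Preliminaries

We write $\partial\varphi=\nabla f+\partial h$ and
$$S(x,\lambda):=\operatorname{dist}\big(0,\partial\varphi(x)+A^\top\lambda\big).$$
A pair $(x,\lambda)$ is an *$\varepsilon$-KKT pair* if $S(x,\lambda)\le\varepsilon$ and $\|Ax-b\|\le\varepsilon$. It is a *stationary point* if this holds with $\varepsilon=0$. We use the standard inequality $|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le\frac L2\|y-x\|^2$.

For every $y$, the function $f+L\|\cdot-y\|^2$ is $L$-strongly convex and has a $3L$-Lipschitz gradient. For $b'\in A(\operatorname{dom}h)$ we may therefore define
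$$\bar x(y,b'):=\arg\min\{\varphi(x)+L\|x-y\|^2\mid Ax=b'\}.$$

**Definition 2.1** Fix $L,a,\Delta>0$ and $M,H\in(0,\infty]$. The class $\mathcal C(\Delta,M,H)$ consists of the problems (1), in all dimensions, together with starting points $x_0$, that satisfy the following conditions.

- **(C1)** $Ax_0=b$ and $\varphi(x_0)-\inf\varphi+S(x_0,0)^2/L\le\Delta$.
- **(C2)** There is $\bar\varepsilon>0$ such that $\|\lambda\|\le M$ whenever $S(x,\lambda)\le\bar\varepsilon$ and $\langle\lambda,Ax-b\rangle\ge-\bar\varepsilon\|\lambda\|$.
- **(C3)** $\|\bar x(y,b')-\bar x(y,b)\|\le H\|b'-b\|$ for all $y$ and all $b'\in A(\operatorname{dom}h)$.

Condition (C2) is dropped if $M=\infty$, and (C3) is dropped if $H=\infty$.

Condition (C3) is a form of the dual error bound of Zhang and Luo [8], who established such a bound for polyhedral sets. For completeness, we verify (C2) and (C3) in the usual settings.

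**Proposition 2.1**
(i) If $\operatorname{dom}h$ is bounded, $\varphi$ is bounded on it, and $b\in\operatorname{int}A(\operatorname{dom}h)$, then (C2) holds with some $M<\infty$.
(ii) Suppose that $x=(p,q)$, that $h$ depends only on $p$, and that $A=[A_1,A_2]$ with $A_2A_2^\top\succeq\sigma^2I$ and $\sigma>0$. The block $p$ may be absent. Then (C3) holds with $H=3/\sigma$.
(iii) If $h$ is polyhedral, then (C3) holds with some $H<\infty$.

*Proof* (i) Let $D$ be the diameter of $\operatorname{dom}h$ and $\Omega$ the oscillation of $\varphi$ on it. Let $A(\operatorname{dom}h)$ contain the closed ball of radius $2\bar\varepsilon$ about $b$. Given $(x,\lambda)$ as in (C2) with $\lambda\neq0$, choose $x'\in\operatorname{dom}h$ with $Ax'=b-2\bar\varepsilon\lambda/\|\lambda\|$. Then
$$\Omega\ge\varphi(x')-\varphi(x)\ge\langle\lambda,Ax-Ax'\rangle-\bar\varepsilon D-\tfrac L2D^2\ge\bar\varepsilon\|\lambda\|-\bar\varepsilon D-\tfrac L2D^2.$$

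(ii) Put $\Phi=f+L\|\cdot-y\|^2$, $x=\bar x(y,b)$, $x'=\bar x(y,b')$ and $w=(0,A_2^\dagger(b-b'))$. Test the optimality condition of $x$ at $x'+w$, test that of $x'$ at $x-w$, and add. The values of $h$ cancel, so
$$L\|x-x'\|^2\le\langle\nabla\Phi(x)-\nabla\Phi(x'),x-x'\rangle\le\langle\nabla\Phi(x)-\nabla\Phi(x'),w\rangle\le3L\|x-x'\|\|w\|. \tag{5}$$
The claim follows from $\|w\|\le\|b-b'\|/\sigma$.

(iii) Partition $\operatorname{dom}h$ into finitely many relatively open polyhedra on which $h$ is affine. Let $\sigma>0$ be a lower bound for the positive singular values of the restrictions of $A$ to their direction spaces. Fix $y$, and suppose that two solutions $x,x'$ lie in the same cell, with direction space $T$. Choose $w\in T$ with $Aw=A(x-x')$ and $\|w\|\le\|A(x-x')\|/\sigma$. By optimality, $\nabla\Phi(x)-\nabla\Phi(x')$ is orthogonal to $T\cap\ker A$. Hence (5) holds again.

Now let $x(t)=\bar x(y,b+t(b'-b))$ for $t\in[0,1]$. The optimal value is finite and convex in $t$, hence upper semicontinuous. Coercivity, closedness and uniqueness then imply that $x(t)$ is continuous. The cells partition $[0,1]$ into finitely many Borel sets, and on each of them $t\mapsto\|x(t)-x(0)\|$ is Lipschitz with constant $3\|b'-b\|/\sigma$. The range of this function therefore has measure at most $3\|b'-b\|/\sigma$. Since the range contains $[0,\|x(1)-x(0)\|]$, (C3) follows. ∎

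**Definition 2.2** A *multiplier rule with weights in $[L,\eta]$* is a sequence of deterministic maps. The $k$-th map chooses $(\pi_k,\eta_k)\in\mathbb R^m\times[L,\eta]$ for step (3) as a function of the dimensions, the constants of the class, and the history
$$\big(x_i,\ f(x_i),\ \nabla f(x_i),\ Ax_i,\ A\nabla f(x_i)\big)_{0\le i\le k}.$$
A rule of *type I* is also given $f$, $h$ and $b$. A rule of *type II* is instead also given $A$ and $b$. The maps are otherwise arbitrary.

Some restriction on the information is necessary. When $h=0$, for instance, a rule that knows all the data can choose $\pi_k$ so that (3) becomes an exact projected gradient step.

**Example 2.1** The method of [1] has parameters $\delta_0\in(0,1]$ and $r\in(0.9,1)$, and it uses
$$\nu_{k+1}=\nu_k+\frac{\delta_0r^k(\lambda_k-\nu_k)}{1+\|\lambda_k-\nu_k\|^2},\qquad\lambda_{k+1}=\nu_{k+1}+\rho(A_1p_{k+1}+q_{k+1}-b).$$
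Thus $\|\nu_k-\nu_0\|\le\delta_0/(2-2r)$ for all $k$. Every feasible accumulation point $(p^*,q^*,\lambda^*)$ consequently satisfies $\|\lambda^*-\nu_0\|\le\delta_0/(2-2r)$.

The scalar problem $\min\{(p^2+q^2)/2\mid p+q=b\}$ meets all the assumptions of [1], and its only multiplier is $-b/2$. For large $b$, no accumulation point is stationary. This contradicts [1, Lemma 3.1 and Theorem 3.1], which assert boundedness and stationarity of all accumulation points. The proof there relies on the unjustified inequality $\|z_{k+1}\|\le\gamma\|z_{k+1}-z_k\|$, which also appears in [5].

## 3 The Hard Instances and the Lower Bound

The instance has a scalar *clock* $t$, which does not appear in the constraints, and blocks $u^0,u^1,\dots$, which vanish at feasible points. A nearly feasible point can be nearly stationary only when the clock lies in one of the windows $[10j+6,10j+7]$.

As the clock approaches the $j$-th window, the objective pushes $u^j$ away from zero. The multiplier can shift this displacement along a chain of constraints, but it can remove it only at the far end of the chain. By the time the rule finds that end, the clock has left the window and cannot return. Restoring feasibility then drives the clock into the next period and raises the objective to its previous level. The process can therefore repeat arbitrarily often with a bounded objective.

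Hiding a chain by an adaptively chosen rotation is the resisting oracle technique of Nemirovsky [14]; see also Carmon et al. [15]. The new ingredient is the periodic clock.

We first work with $a=1$ and an absolute smoothness constant. Fix integers $N,K\ge1$.

**The constraints.** Define $B\in\mathbb R^{2N\times2N}$ by $(Bu)_i=(u_i-u_{i+1})/2$, with $u_{2N+1}:=0$. Then $u_i=2\sum_{l\ge i}(Bu)_l$ and $(B^\top y)_i=(y_i-y_{i-1})/2$, with $y_0:=0$. Hence
$$\|B\|\le1,\qquad\|B^{-1}\|\le4N,\qquad\sum_{i=1}^{2N}(B^\top y)_i=\frac{y_{2N}}2. \tag{6}$$
Let $\mathbf B$ be block diagonal with $K+1$ copies of $B$, and put $d=2N(K+1)$ and $m=d+K$. The variable is $x=(t,u,v)\in\mathbb R\times\mathbb R^d\times\mathbb R^m$, where $u=(u^0,\dots,u^K)$. For a matrix $Q\in\mathbb R^{m\times d}$ with orthonormal columns, set
$$Ax=Q\mathbf Bu+(I-QQ^\top)v,\qquad b=0,\qquad h=0,\qquad x_0=0.$$
By (6),
$$\|A\|\le1,\qquad AA^\top\succeq(4N)^{-2}I,\qquad\|Ax\|\ge\frac{\|u\|}{4N}. \tag{7}$$

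**The objective.** For a single block $u\in\mathbb R^{2N}$, define its *mass* and a smooth substitute for it by
$$\mu(u)=\frac1{\sqrt N}\sum_{i=1}^{2N}u_i,\qquad\tilde\mu(u)=\mu(u)-\frac1N\sum_{i=N+1}^{2N}\tanh(\sqrt N\,u_i).$$
We have $\partial_i\tilde\mu=N^{-1/2}$ for $i\le N$ and $\partial_i\tilde\mu=N^{-1/2}\tanh^2(\sqrt N u_i)$ for $i>N$. In particular, $\partial_i\tilde\mu(u)=0$ if $i>N$ and $u_i=0$. Moreover,
$$\tilde\mu(0)=0,\quad|\tilde\mu-\mu|\le1,\quad\|\nabla\tilde\mu\|\le\sqrt2,\quad\|\nabla^2\tilde\mu\|\le1,\quad\mu(\nabla\tilde\mu(u))\ge1. \tag{8}$$

We fix three scalar functions, none of which depends on $N$ or $K$.

- The function $\chi$ is $C^1$ and vanishes on $[6,\infty)$. Its derivative equals $-1$ on $[-1,5]$, vanishes outside $[-2,6]$, and is affine on $[-2,-1]$ and on $[5,6]$. Thus $\chi$ is nonincreasing, $0\le\chi\le7$, $\chi(1/2)=5$ and $\chi(3)=5/2$.
- The function $\omega$ is $C^2$ and vanishes outside $[0,9]$. It equals $1$ on $[1,6]$ and $7$ on $[7,8]$, and it is monotone on each of $[0,1]$, $[6,7]$ and $[8,9]$.
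- The function $U$ is $10$-periodic, with $U(0)=0$ and $U'=-1-\kappa\omega'$ on $[0,10]$. Here $\kappa$ equals $7$ on $[0,1]$, $3$ on $[6,7]$, $5$ on $[8,9]$, and $0$ elsewhere.

The function $U$ is well defined because $\int_0^{10}U'=-10-7\cdot1-3\cdot6+5\cdot7=0$. Its derivative is Lipschitz because $\omega'$ vanishes wherever $\kappa$ jumps. Set
$$f(t,u,v)=U(t)+\sum_{j=0}^K\omega(t-10j)\,\chi\big(\tilde\mu(u^j)\big). \tag{9}$$

**Lemma 3.1** There is an absolute constant $L_0\ge1$ such that $\nabla f$ is $L_0$-Lipschitz, $\|\nabla f\|\le L_0/2$, and $\sup f-\inf f\le L_0/2$. Furthermore, let $t=10j+\bar t$ with $0\le j\le K$ and $\bar t\in[0,10]$. Then $\partial_tf\le-1$ in each of the following cases:
(i) $\bar t\in[0,6]\cup[7,8]\cup[9,10]$, with equality if $\bar t\in[1,6]$;
(ii) $\bar t\in[6,7]$ and $\mu(u^j)\ge4$;
(iii) $\bar t\in[8,9]$ and $\|u^j\|\le1/4$.

*Proof* On each slab $10j\le t\le10j+10$, $j\in\mathbb Z$, at most one term of the sum in (9) is nonzero. By (8), the functions $U$, $\omega$ and $\chi\circ\tilde\mu$ are bounded and have bounded Lipschitz gradients, all with absolute constants. This gives the asserted bounds on each slab. Since $f$ is $C^1$, splitting a segment at the slab boundaries gives the global Lipschitz bound.

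For the remaining claims, note that
$$\partial_tf=-1+\omega'(\bar t)\big[\chi(\tilde\mu(u^j))-\kappa(\bar t)\big].$$
On $[0,1]$ we have $\omega'\ge0$ and $\chi\le7$. On the rest of the set in (i) we have $\omega'=0$. In case (ii), $\omega'\ge0$ and $\tilde\mu(u^j)\ge3$, so $\chi\le3$. In case (iii), $\omega'\le0$ and $\tilde\mu(u^j)\le\sqrt2/4<1/2$, so $\chi\ge5$. ∎

In the next two lemmas, we fix $\bar\eta\ge L_0$ and a rule of type I with weights in $[L_0,\bar\eta]$, and we take $N=\lceil7\bar\eta\rceil$. We consider only the iterates $x_0,\dots,x_K$. Let $k_j$ be the first index with $t_k>10j$, with $k_j=\infty$ if there is none.

**Lemma 3.2** The matrix $Q$ can be chosen so that the following holds for every $j$. The block $u^j_k$ vanishes for $k\le k_j$, and the last entry of the $j$-th block of $Q^\top\pi_k$ vanishes for $k<\min\{k_j+N,K\}$.

*Proof* Index the coordinates of $u$ and the columns of $Q$ by pairs $(j,i)$. Call $(j,i)$ *active at time $k$* if $k\ge k_j$ and $i\le N+k-k_j$. This property depends only on $t_0,\dots,t_k$. We choose the columns of $Q$ while running the rule, and we maintain that $u_k$ is supported on the indices active at time $k$.

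At time $k<K$, choose each newly active column to be a unit vector orthogonal to all previously chosen columns and to $\pi_0,\dots,\pi_{k-1}$. The vector $\nabla_uf(x_k)$ is supported on active indices. Indeed, its $j$-th block vanishes for $k<k_j$, and $\partial_i\tilde\mu(u^j_k)=0$ whenever $i>N$ and $(u_k^j)_i=0$. Multiplication by $\mathbf B$ preserves this support property. Hence the vectors
$$Q\mathbf Bu_k+v_k\qquad\text{and}\qquad Q\mathbf B\nabla_uf(x_k)$$
involve only columns already chosen. Give them to the rule as $Ax_k$ and $A\nabla f(x_k)$, and receive $(\pi_k,\eta_k)$.

Let $y_k\in\mathbb R^d$ contain the inner products of $\pi_k$ with the active columns, and zeros elsewhere. Put
$$t_{k+1}=t_k-\frac{\partial_tf(x_k)}{\eta_k},\qquad u_{k+1}=u_k-\frac{\nabla_uf(x_k)+\mathbf B^\top y_k}{\eta_k},\qquad v_{k+1}=v_k-\frac{\pi_k-Qy_k}{\eta_k}. \tag{10}$$
Within each block, $\mathbf B^\top$ extends the support by at most one index. Thus the support property holds at time $k+1$. If $k<k_j$, the $j$-th block remains zero.

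After $K$ steps, choose the remaining columns to be orthonormal, and orthogonal to the earlier columns and to $\pi_0,\dots,\pi_{K-1}$. All these choices are possible because $m=d+K$. For the completed matrix we have $y_k=Q^\top\pi_k$, and hence $Q^\top v_k=0$. Therefore the information given to the rule was correct, and (10) is exactly step (3). Finally, $(j,2N)$ is inactive for $k<k_j+N$. ∎

**Lemma 3.3** For this choice of $Q$, every $k\le K$ satisfies
$$\|Ax_k\|>\frac1{16N}\qquad\text{or}\qquad\inf_\lambda S(x_k,\lambda)\ge1.$$

*Proof* Since $\|\nabla f\|\le L_0/2$ and $\eta_k\ge L_0$, we always have $|t_{k+1}-t_k|\le1/2$. Fix $j$ with $k_j<\infty$, and write $\bar t_k=t_k-10j$ and $\mu_k=\mu(u^j_k)$. For $k_j\le k<\min\{k_j+N,K\}$, Lemma 3.2 and (6) show that the multiplier does not change the mass:
$$\mu_{k+1}-\mu_k=-\frac{\omega(\bar t_k)}{\eta_k}\,\chi'\big(\tilde\mu(u_k^j)\big)\,\mu\big(\nabla\tilde\mu(u_k^j)\big)\ge0. \tag{11}$$

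We claim that
$$\bar t_k>\frac{k-k_j}{\bar\eta},\qquad\mu_k\ge0,\qquad\mu_k\ge\min\{4,\bar t_k-2\} \tag{12}$$
from $k=k_j$ up to and including the first index with $\bar t_k>7$, or up to $K$ if there is no such index. This holds at $k_j$, where $0<\bar t_k\le1/2$ and $\mu_k=0$.

Suppose that (12) holds at some $k<K$ with $\bar t_k\le7$. Then $k-k_j<7\bar\eta\le N$, so (11) applies and $\mu_{k+1}\ge0$. If $\bar t_k\ge6$, then $\mu_k\ge4$. Hence Lemma 3.1(i) or (ii) applies, and $\bar t_{k+1}\ge\bar t_k+1/\bar\eta$. It remains to check the last inequality in (12).

- If $\mu_k\ge4$, then $\mu_{k+1}\ge4$.
- If $\bar t_k<1$, then $\bar t_{k+1}-2<0\le\mu_{k+1}$.
- Otherwise $\bar t_k\in[1,6)$ and $0\le\mu_k<4$. Then $\omega(\bar t_k)=1$ and $\tilde\mu(u_k^j)\in[-1,5]$. By (8), (11) and Lemma 3.1(i), we get $\mu_{k+1}-\mu_k\ge1/\eta_k=\bar t_{k+1}-\bar t_k$. Thus $\mu_{k+1}\ge\bar t_{k+1}-2$.

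This proves the claim.

Once $\bar t_k>7$, this inequality persists. Indeed, the clock increases when $\bar t_k\in(7,8]$, and $\bar t_{k+1}>15/2$ when $\bar t_k>8$. Together with (12), this gives
$$t_k\in[10j+6,10j+7]\quad\Longrightarrow\quad\mu(u_k^j)\ge4. \tag{13}$$
Since $t_1=1/\eta_0>0$, the case $j=0$ also shows that $0\le t_k\le K/2$ for all $k\le K$.

Now suppose that $\|Ax_k\|\le1/(16N)$, and choose $j\le K$ with $t_k\in[10j,10j+10]$. By (7) we have $\|u^j_k\|\le1/4$, so $\mu(u_k^j)<4$. By (13), the clock is outside the window. Lemma 3.1(i) or (iii) then gives $\partial_tf(x_k)\le-1$. The $t$-component of $A^\top\lambda$ is zero, so $S(x_k,\lambda)\ge1$ for every $\lambda$. ∎

**Theorem 3.1** There is an absolute constant $c>0$ with the following property. Let $L,a,\Delta>0$, let $M,H\in(0,\infty]$, and let $\eta$ be finite with $L\le\eta\le c\,aLH$. For every multiplier rule of type I or II with weights in $[L,\eta]$ and every $K\ge1$, there is an instance in $\mathcal C(\Delta,M,H)$, of dimension $O(K\eta/L)$, on which every $k\le K$ satisfies
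$$\|Ax_k-b\|>c\,\delta(\eta)\qquad\text{or}\qquad\inf_\lambda S(x_k,\lambda)>\frac{c\,\eta\,\delta(\eta)}a. \tag{14}$$
For type I, one may take $h=0$. For type II, one may take $A=a[I,0]$ and let $h$ be the indicator function of a linear subspace. The constant $\bar\varepsilon$ in (C2) does not depend on $K$.

*Proof* Put
$$c=\frac1{4096L_0^2},\qquad\bar\eta=\frac{L_0\eta}L,\qquad R=\frac1{32L_0}\min\Big\{\sqrt{\frac\Delta L},\frac{aM}\eta\Big\}=\frac{\eta\,\delta(\eta)}{32L_0\,aL}.$$
Then $N=\lceil7\bar\eta\rceil\le8L_0\eta/L$.

*Type I.* With $f$ and $A$ as constructed above, take the objective $\hat f(x)=(LR^2/L_0)f(x/R)$ and the matrix $\hat A=aA$. In the variable $x/R$, step (3) becomes the step for $(f,A)$ with multiplier $aL_0\pi_k/(LR)$ and weight $L_0\eta_k/L\in[L_0,\bar\eta]$. The given rule thus induces a rule for $(f,A)$, and we choose $Q$ by Lemma 3.2. By Lemma 3.3, each iterate of the scaled problem satisfies
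$$\|\hat Ax_k\|>\frac{aR}{16N}\ge c\,\delta(\eta)\qquad\text{or}\qquad\inf_\lambda S(x_k,\lambda)\ge\frac{LR}{L_0}>\frac{c\,\eta\,\delta(\eta)}a.$$

We check that the instance belongs to the class. The gradient of $\hat f$ is $L$-Lipschitz and has norm at most $LR/2$. The oscillation of $\hat f$ is at most $LR^2/2$. Hence (C1) follows from $LR^2\le\Delta$. By (7), we have $\hat A\hat A^\top\succeq\sigma^2I$ with $\sigma=aL/(32L_0\eta)$. If $S(x,\lambda)\le\bar\varepsilon:=LR/2$, then $\|\lambda\|\le LR/\sigma\le M$, which gives (C2). Finally, Proposition 2.1(ii) gives (C3), since $3/\sigma=96L_0\eta/(aL)\le H$.

*Type II.* We move the unknown matrix $Q$ into the convex set. Define
$$C=\operatorname{diag}\big(1,\ (I-\mathbf B^\top\mathbf B)^{1/2},\ QQ^\top\big),\qquad J=\begin{bmatrix}A\\C\end{bmatrix}.$$
Since $A^\top A=\operatorname{diag}(0,\mathbf B^\top\mathbf B,I-QQ^\top)$, we have $J^\top J=I$. Consider the problem
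$$\min\ \hat f(J^\top y)\quad\text{s.t. } a[I,0]\,y=0,\quad y\in\operatorname{range}J,$$
started at $y=0$. Because $a[I,0]J=\hat A$, its iterates are $Jx_k$, where $x_k$ are the iterates for $(\hat f,\hat A)$ with the same multipliers and weights. The isometry $J$ preserves both residuals and conditions (C1)–(C3).

The history seen by the type II rule is determined by $Jx_i$, $\hat f(x_i)$ and $J\nabla\hat f(x_i)$. Since $Q^\top v_i=0$ and $\nabla_v\hat f=0$, these quantities can be computed from the type I history without knowing $Q$. The type II rule therefore defines a type I rule on the family $(\hat f,\hat A)$, and the first part applies. ∎

Fix $L,a,\Delta,M$ and let $H=\infty$. Suppose that a rule guarantees an $\varepsilon$-KKT iterate on the class within some dimension-independent number of steps, however large. By (14), the upper bound $\eta$ on its weights must be $\Omega(\varepsilon^{-1})$ if $M=\infty$ and $\Omega(\varepsilon^{-1/2})$ if $M<\infty$. The next section shows that these orders suffice.

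## 4 The Proposed Algorithm and Its Theoretical Analysis

As in [1, 4, 5], split the constraint into $Ax-b=z$ and $z=0$, with multipliers $\lambda$ and $\nu$. Eliminating $z$ from the PPLF gives its reduced form
$$\mathcal L(x,\lambda,\nu)=\varphi(x)+\langle\lambda,Ax-b\rangle-\frac1{2\rho}\|\lambda-\nu\|^2.$$
The methods in [1, 5] maximize $\mathcal L$ exactly in $\lambda$, and they require $\rho=O(\eta/a^2)$. We instead take a proximal ascent step in $(\lambda,\nu)$, with step sizes $s$ and $\tau s$. This permits $\rho$ to be of order $\eta^2/(La^2)$.

The resulting method is the primal-dual scheme of Chambolle and Pock [16], Condat [17] and Vũ [18], applied to $\mathcal L$. For $\tau=0$, its dual step is a perturbed ascent step as in [2]. The Chambolle–Pock method for weakly convex–strongly concave problems is also studied in [19].

---

**Algorithm 1** Proximal ascent on the PPLF for problem (1).

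**Input:** $\eta\ge4L$, $\tau\in[0,1]$, $s:=\dfrac{\eta}{4a^2}$, $\rho:=\dfrac{\eta^2}{64La^2}$.

**Initialize:** $x_0$ and $\lambda_0=\nu_0=0$.

**for** $k=0,1,\dots$ **do**
$$z_{k+1}=\frac{\lambda_k-\nu_k+s(Ax_k-b)}{\rho+s+\tau s}, \tag{15a}$$
$$\lambda_{k+1}=\lambda_k+s(Ax_k-b-z_{k+1}),\qquad\nu_{k+1}=\nu_k+\tau sz_{k+1}, \tag{15b}$$
$$x_{k+1}\ \text{is given by (3) with }\pi_k=2\lambda_{k+1}-\lambda_k\text{ and }\eta_k=\eta. \tag{15c}$$
**end for**

---

This rule uses only the constraint residuals and the constants, so it is of both types. For $k\ge1$, put
$$r_k=Ax_k-b,\qquad d_k=x_k-x_{k-1},\qquad e_k=\lambda_k-\lambda_{k-1},\qquad w_k=r_k-z_k,$$
$$D_k=\eta\|d_k\|^2+\frac{\|e_k\|^2}s.$$
The updates (15) give
$$\lambda_k-\nu_k=\rho z_k,\qquad w_k=Ad_k+\frac{e_k}s,\qquad\xi_k:=-\nabla f(x_{k-1})-A^\top(\lambda_k+e_k)-\eta d_k\in\partial h(x_k). \tag{16}$$
We repeatedly use the identities $sa^2=\eta/4$ and $\eta s=16L\rho$. By (16), we have $S(x_k,\lambda_k)\le\frac54\eta\|d_k\|+a\|e_k\|$. The Cauchy–Schwarz inequality therefore yields
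$$S(x_k,\lambda_k)^2\le2\eta D_k,\qquad s\|w_k\|^2\le2D_k. \tag{17}$$

Our Lyapunov function adds a large multiple of the squared velocity to the saddle function, in the manner of the Brayton–Moser potential for electrical networks [20]:
$$V_k=\mathcal L(x_k,\lambda_k,\nu_k)+\frac\eta{2L}\Big(E_k+\frac L2\|d_k\|^2\Big),$$
$$E_k=\frac\eta2\|d_k\|^2+\langle e_k,Ad_k\rangle+\frac{\|e_k\|^2}{2s}+\frac{\tau s}2\|z_k\|^2.$$
Let $\mathcal A(x,\nu)=\varphi(x)+\langle\nu,Ax-b\rangle+\frac\rho2\|Ax-b\|^2$ denote the AL function.

**Lemma 4.1** For every $k\ge1$,
$$V_k\ge\mathcal A(x_k,\nu_k)+3\rho\|w_k\|^2, \tag{18}$$
$$V_{k+1}-V_k\le-\tfrac14D_{k+1}+(1+6\tau)\tau s\|z_{k+1}\|^2. \tag{19}$$
If (C1) holds, then $\lambda_1=\nu_1=0$, $\eta\|d_1\|\le S(x_0,0)$, and $V_1\le\inf\varphi+\Delta$.

*Proof* Completing the square gives
$$E_k=\frac s2\Big\|Ad_k+\frac{e_k}s\Big\|^2+\frac12\big(\eta\|d_k\|^2-s\|Ad_k\|^2\big)+\frac{\tau s}2\|z_k\|^2.$$
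Thus $E_k$ is a positive semidefinite quadratic form in $(d_k,e_k,z_k)$, and $\frac\eta{2L}E_k\ge4\rho\|w_k\|^2$. Since $\mathcal L(x_k,\lambda_k,\nu_k)=\mathcal A(x_k,\nu_k)-\frac\rho2\|w_k\|^2$, inequality (18) follows.

For (19), write $d,e,z$ for $d_{k+1},e_{k+1},z_{k+1}$, and put $g=\tau sz=\nu_{k+1}-\nu_k$. Since $r_k-z=e/s$, the dual step gives
$$\mathcal L(x_k,\lambda_{k+1},\nu_{k+1})-\mathcal L(x_k,\lambda_k,\nu_k)=\frac{\|e\|^2}s+\tau s\|z\|^2+\frac{\|e-g\|^2}{2\rho}. \tag{20}$$
The smoothness of $f$ and the inequality $h(x_{k+1})-h(x_k)\le\langle\xi_{k+1},d\rangle$ give
$$\mathcal L(x_{k+1},\lambda_{k+1},\nu_{k+1})-\mathcal L(x_k,\lambda_{k+1},\nu_{k+1})\le-\Big(\eta-\frac L2\Big)\|d\|^2-\langle e,Ad\rangle. \tag{21}$$

By (16), the gradient of the quadratic form at $(d_k,e_k,z_k)$ is
$$G_k=\big(-\nabla f(x_{k-1})-\xi_k-A^\top\lambda_k,\ \ r_k-z_k,\ \ \tau sz_k\big).$$
Positive semidefiniteness implies $E_{k+1}-E_k\le\langle(d,e,z),G_{k+1}-G_k\rangle$. On the right side, the two terms containing $\langle e,Ad\rangle$ cancel. Using the monotonicity of $\partial h$ and $z-z_k=(e-g)/\rho$, we obtain
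$$E_{k+1}-E_k\le L\|d\|\|d_k\|-\frac{\|e-g\|^2}\rho\le\frac L2\big(\|d\|^2+\|d_k\|^2\big)-\frac{\|e-g\|^2}\rho. \tag{22}$$

Combining (20)–(22) yields
$$V_{k+1}-V_k\le-\frac{\eta-L}2\|d\|^2-\langle e,Ad\rangle+\frac{\|e\|^2}s+\tau s\|z\|^2-\frac{\eta-L}{2L\rho}\|e-g\|^2.$$
Inequality (19) now follows from $\eta\ge4L$ and the estimates
$$|\langle e,Ad\rangle|\le\frac{\|e\|^2}{2s}+\frac\eta8\|d\|^2,\qquad\frac{\eta-L}{2L\rho}\ge\frac6s,\qquad\|e-g\|^2\ge\frac12\|e\|^2-\|g\|^2.$$

If $Ax_0=b$, then $z_1=\lambda_1=\nu_1=0$. Thus $x_1$ is a proximal gradient step on $\varphi$, and $\varphi(x_1)\le\varphi(x_0)$. For every $\xi\in\partial h(x_0)$, monotonicity gives $\eta\|d_1\|^2\le-\langle\nabla f(x_0)+\xi,d_1\rangle$. Hence $\eta\|d_1\|\le S(x_0,0)$, and
$$V_1\le\varphi(x_0)+\frac{5}{16L}S(x_0,0)^2\le\inf\varphi+\Delta.\qquad∎$$

**Theorem 4.1** Suppose that (C1) holds, and run Algorithm 1 with $\eta\ge4L$ and $\tau=0$.

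(i) For all $k$,
$$\|Ax_k-b\|\le\frac{12a\sqrt{L\Delta}}\eta\qquad\text{and}\qquad\|\lambda_k\|\le2\sqrt{\rho\Delta}.$$
Moreover, $\sum_{k\ge2}S(x_k,\lambda_k)^2\le8\eta\Delta$.

(ii) If (C2) also holds, then $\limsup_k\|Ax_k-b\|\le64a^2LM/\eta^2$. More precisely, let $0<\varepsilon\le\bar\varepsilon\min\{1,\eta/(2a)\}$. Then some $k\le1+\lceil8\eta\Delta/\varepsilon^2\rceil$ satisfies
$$S(x_k,\lambda_k)\le\varepsilon,\qquad\|Ax_k-b\|\le\frac{64a^2LM}{\eta^2}+\frac{2a\varepsilon}\eta.$$

*Proof* (i) Here $\nu_k=0$ for all $k$. Lemma 4.1 gives
$$\frac\rho2\|r_k\|^2+3\rho\|w_k\|^2\le\Delta,\qquad\sum_{k\ge2}D_k\le4\Delta.$$
The assertions follow from the value of $\rho$, the identity $\lambda_k=\rho(r_k-w_k)$, and (17).

(ii) Since $r_k=\lambda_k/\rho+w_k$, we have $\langle\lambda_k,r_k\rangle\ge-\|w_k\|\|\lambda_k\|$. Whenever $S(x_k,\lambda_k)$ and $\|w_k\|$ are at most $\bar\varepsilon$, condition (C2) therefore gives
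$$\|r_k\|\le M/\rho+\|w_k\|.$$
Both quantities tend to zero by (17), which proves the bound on the limit superior. Finally, some $k$ in the stated range has $D_k\le\varepsilon^2/(2\eta)$. For this index, (17) gives $S(x_k,\lambda_k)\le\varepsilon$ and $\|w_k\|\le2a\varepsilon/\eta$. ∎

Thus both terms in (4) are attained up to absolute constants. Under (C1), taking $\eta$ of order $\varepsilon^{-1}$ gives an $\varepsilon$-KKT pair in $O(\varepsilon^{-3})$ iterations. If also $M<\infty$, taking $\eta$ of order $\varepsilon^{-1/2}$ gives one in $O(\varepsilon^{-5/2})$ iterations as $\varepsilon\to0$.

It remains to show that the barrier disappears above the threshold. For this we add to $V_k$ a duality gap term of the kind introduced by Zhang and Luo [8]. In our case the proximal center is the current iterate, and it appears only in the analysis. Define
$$\psi(y,\nu)=\min_x\{\mathcal A(x,\nu)+L\|x-y\|^2\},\qquad P(y)=\min_{Ax=b}\{\varphi(x)+L\|x-y\|^2\},$$
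$$\Gamma_k=P(x_k)-\psi(x_k,\nu_k)\ge0.$$

**Lemma 4.2** Suppose that (C3) holds with $H<\infty$, that $\tau=2^{-10}$, and that $\eta\ge2^{10}L\max\{1,aH\}$. Then $W_k:=V_k+2\Gamma_k$ satisfies, for all $k\ge1$,
$$W_k\ge P(x_k),\qquad W_{k+1}-W_k\le-\frac1{16}D_{k+1}-\frac{\tau s}4\|z_{k+1}\|^2.$$

*Proof* By (18), we have $V_k\ge\psi(x_k,\nu_k)$. Hence $W_k\ge P(x_k)+\Gamma_k\ge P(x_k)$.

Write $d,e,z,w,D$ for the quantities with index $k+1$, and put $Z=\sqrt{\tau s}\,\|z\|$. Let $\hat x$ attain $\psi(x_k,\nu_{k+1})$, let $\hat r=A\hat x-b$, and let $\bar x=\bar x(x_k,b)$. Since $\hat x=\bar x(x_k,A\hat x)$, condition (C3) gives $\|\hat x-\bar x\|\le H\|\hat r\|$.

We first compare $\hat r$ with $z$. The $L$-strongly convex function $\varphi+L\|\cdot-x_k\|^2$ has the subgradient $-A^\top(\nu_{k+1}+\rho\hat r)$ at $\hat x$. By (16), it has the subgradient $\zeta-A^\top(\nu_{k+1}+\rho z)$ at $x_{k+1}$, where
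$$\zeta=\nabla f(x_{k+1})-\nabla f(x_k)-(\eta-2L)d-A^\top e,\qquad\|\zeta\|^2\le\tfrac54\eta D.$$
Strong monotonicity and $A(x_{k+1}-\hat x)=z-\hat r+w$ yield
$$\rho\langle z-\hat r,z-\hat r+w\rangle\le\langle\zeta,x_{k+1}-\hat x\rangle-L\|x_{k+1}-\hat x\|^2\le\frac{\|\zeta\|^2}{4L}.$$
It follows that $\|z-\hat r\|^2\le\|\zeta\|^2/(2L\rho)+\|w\|^2\le12D/s$. In particular,
$$\sqrt{\tau s}\,\|z-\hat r\|\le\tfrac18\sqrt D. \tag{23}$$

Next we bound the change in $\Gamma_k$. Testing the problem that defines $\psi(x_k,\nu_k)$ at $\hat x$ gives
$$\psi(x_k,\nu_{k+1})-\psi(x_k,\nu_k)\ge\tau s\langle z,\hat r\rangle\ge Z^2-\tfrac18Z\sqrt D.$$
Moving the center from $x_k$ to $x_{k+1}$ adds $2L\langle x_k-x,d\rangle+L\|d\|^2$ to the objectives defining $P$ and $\psi$. Testing the first at $\bar x$, and using the $L$-strong convexity of the second, we obtain
$$P(x_{k+1})-P(x_k)\le2L\langle x_k-\bar x,d\rangle+L\|d\|^2,$$
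$$\psi(x_{k+1},\nu_{k+1})-\psi(x_k,\nu_{k+1})\ge2L\langle x_k-\hat x,d\rangle-L\|d\|^2.$$
Consequently,
$$\Gamma_{k+1}-\Gamma_k\le-Z^2+\tfrac18Z\sqrt D+2LH\|\hat r\|\|d\|+2L\|d\|^2.$$

The assumption on $\eta$ gives $2LH/\sqrt{\tau s\eta}=128aLH/\eta\le1/8$ and $2L\|d\|^2\le D/64$. By (23), we then have $2LH\|\hat r\|\|d\|\le\frac18\sqrt D\,(Z+\frac18\sqrt D)$. Therefore
$$2(\Gamma_{k+1}-\Gamma_k)\le-2Z^2+\tfrac12Z\sqrt D+\tfrac1{16}D\le-\tfrac32Z^2+\tfrac3{16}D.$$
Adding (19) and using $6\tau\le1/4$ completes the proof. ∎

**Theorem 4.2** Suppose that (C3) holds with $H<\infty$. Run Algorithm 1 from any $x_0$, with $\tau=2^{-10}$ and $\eta\ge2^{10}L\max\{1,aH\}$.

(i) The sequences $S(x_k,\lambda_k)$ and $\|Ax_k-b\|$, $k\ge1$, are square summable. Every accumulation point of $\{(x_k,\lambda_k)\}$ is a stationary point of (1).

(ii) If $\varphi$ is coercive, then $\{x_k\}$ is bounded.

(iii) If (C1) holds, then
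$$\sum_{k\ge2}S(x_k,\lambda_k)^2\le96\,\eta\Delta,\qquad\sum_{k\ge2}\|Ax_k-b\|^2\le\frac{10^5a^2\Delta}\eta.$$

*Proof* (i) Since $P\ge\inf\varphi$, Lemma 4.2 gives
$$\sum_{k\ge2}\Big(\frac{D_k}{16}+\frac{\tau s}4\|z_k\|^2\Big)\le W_1-\inf\varphi. \tag{24}$$
By (17), we have $S(x_k,\lambda_k)^2\le2\eta D_k$ and $\|r_k\|^2\le2\|z_k\|^2+4D_k/s$. This proves square summability. Stationarity of accumulation points follows because the graph of $\partial h$ is closed.

(ii) The inequality $P(x_k)\le W_1$ bounds both $\varphi(\bar x(x_k,b))$ and $\|\bar x(x_k,b)-x_k\|$.

(iii) By Lemma 4.1, we have $P(x_1)\le\varphi(x_0)+L\|d_1\|^2\le\inf\varphi+\Delta$ and $\psi(x_1,\nu_1)=\psi(x_1,0)\ge\inf\varphi$. Hence $W_1-\inf\varphi\le3\Delta$. The estimates in part (i) bound the two sums by $96\eta\Delta$ and $24\Delta/(\tau s)\le10^5a^2\Delta/\eta$, respectively. ∎

By Proposition 2.1(iii), this theorem applies to every polyhedral $h$, without Slater's condition or a rank assumption. It also applies to problem (2).

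**Corollary 4.1** In problem (2), suppose that $\nabla\theta_2$ is $L$-Lipschitz and that $\theta_1$ and $\theta_2$ are coercive. Let $F\succ0$, and put $a=(1+\eta\|A_1\|^2/\lambda_{\min}(F))^{1/2}$. Suppose that $\eta\ge3\cdot2^{10}La$, which holds for all sufficiently large $\eta$. Use the primal steps of [1],
$$p_{k+1}=\arg\min_{p\in\mathcal P}\Big\{\theta_1(p)+\langle\pi_k,A_1p\rangle+\frac12\|p-p_k\|_F^2\Big\},\qquad q_{k+1}=q_k-\frac{\nabla\theta_2(q_k)+\pi_k}\eta,$$
where $\|p\|_F^2=p^\top Fp$. Compute $\pi_k$ by (15) from the residuals $A_1p_k+q_k-b$, with $\tau=2^{-10}$. Then, for any $(p_0,q_0)$, the sequence $\{(p_k,q_k,\lambda_k)\}$ is bounded, and all its accumulation points are stationary points of (2).

*Proof* In the variable $x=(\eta^{-1/2}F^{1/2}p,\ q)$, the two primal steps are exactly (3). The constraint matrix is $[\eta^{1/2}A_1F^{-1/2},I]$, whose norm is at most $a$. Proposition 2.1(ii) gives $H=3$, so Theorem 4.2(i) and (ii) apply. The multipliers are bounded because $\|\nabla\theta_2(q_k)+\lambda_k\|\le S(x_k,\lambda_k)\to0$. ∎

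## 5 Conclusion

For Lagrangian methods with the primal step (3), the primal step size determines what deterministic multiplier updates can guarantee. When $\eta$ is below a threshold of order $aLH$, the best dimension-independent feasibility guarantee at nearly stationary iterates has order $\delta(\eta)$, regardless of the number of iterations. Above the threshold, both residuals can be driven to zero. Proximal ascent on the PPLF achieves both outcomes, provided that $\eta/L$ exceeds an absolute constant.

The lower bound uses instances whose dimension grows with the number of iterations. It does not cover randomized rules, or methods that modify (3) by primal momentum or a proximal center. Whether randomization can remove the barrier remains open.
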